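# The Time–Approximation Tradeoff for k-Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

For k-anonymity by suppression on $n$ records, an $O(k)$-approximation can be computed in nearly-linear time, while the known $O(\log k)$-approximations take time $n^{O(k)}$. We determine the time needed for the ratios in between. For every $\tau\le k$ we give an $O(k/\tau+\log\tau)$-approximation that runs in time $O(kd\cdot n^{\tau+1})$, where $d$ is the number of attributes. A $k^{1-\beta}$-approximation therefore takes time $(nd)^{O(k^\beta)}$. We show that this exponent is essentially optimal for every $\beta\in(0,1)$. An algorithm with that ratio and running time $(nd)^{k^{\beta-\varepsilon}}$, even for binary tables, would solve 3SAT on $N$ clauses in time $2^{N^{1-\Omega(1)}}$, contradicting the Satisfiability Hypothesis. The same tradeoff holds for single-point k-anonymity.

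## 1 Introduction

A table is k-anonymous if each of its rows occurs at least $k$ times [Swe02]. Any table with at least $k$ rows can be made k-anonymous by replacing entries with $\star$, and the goal is to replace as few as possible. The problem is NP-hard [MW04].

The known approximation algorithms are of two kinds. Algorithms of the first kind use only distances between pairs of records and achieve ratio $O(k)$ [AFK+05]. Aydin, Lin, Woodruff and Zhong [ALWZ25] recently obtained this ratio in nearly-linear time. Algorithms of the second kind examine all groups of up to $2k-1$ records, and achieve ratio $O(\log k)$ in time about $n^{2k}$ [PS07, GT09].

The work [ALWZ25] also proves a conditional lower bound for a *single-point* version, in which only one given record must be hidden. It leaves open whether the full problem is similarly hard. That question concerns polynomial time only. Between $n^{1+o(1)}$ and $n^{2k}$ lies a wide range of running times, which does not seem to have been studied.

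> *Question: How much time does an $\alpha$-approximation to k-anonymity require, as $\alpha$ ranges from $\log k$ to $k$?*

### 1.1 Our Contributions

Our answer is that the exponent of $n$ is essentially $k/\alpha$. We begin with the algorithm.

**Theorem 1.1.** *Given a table with $n$ records and $d$ attributes and an integer $1\le\tau\le k$, a deterministic algorithm computes a $\big(16k/\tau+12(1+\ln\tau)\big)$-approximation to k-anonymity in time $O(kd\cdot n^{\tau+1})$.*

Our main result is the matching lower bound. The Exponential Time Hypothesis, formerly the usual basis for such bounds, was refuted in 2026 (see [MBD+26]). We use the weaker *Satisfiability Hypothesis* (SH) of Stearns and Hunt [SH90], which [MBD+26] proposes as its replacement. It states that for every $c>0$, 3SAT on $N$ clauses cannot be solved in time $O(2^{N^{1-c}})$.

**Theorem 1.2.** *Assume SH, and let $0<\varepsilon<\beta\le1$. No algorithm computes a $k^{1-\beta}$-approximation to k-anonymity in time $O\big((nd)^{k^{\beta-\varepsilon}}\big)$. This holds even if the algorithm only has to handle binary tables and sufficiently large $k$.*

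For example, the optimal exponent for a $\sqrt k$-approximation is $k^{1/2\pm o(1)}$. At one end of the range, the exponent $2k$ of the $O(\log k)$-approximations cannot be lowered to $k^{1-\varepsilon}$. At the other end, no polynomial-time algorithm achieves ratio $k^{1-\varepsilon}$, so the full problem has the kind of hardness that [ALWZ25] asked about.

The single-point problem behaves in the same way.

**Theorem 1.3.** *For $1\le\tau\le k$, single-point k-anonymity has a $\lceil(k-1)/\tau\rceil$-approximation that runs in time $O(kd\cdot n^\tau)$. The lower bound of Theorem 1.2 also holds for this problem.*

Our reduction is deterministic, so the randomized form of SH rules out randomized algorithms. The results have two limits. The hard instances have $k$ polylogarithmic in $n$, so they say nothing about the regime $n=\mathrm{poly}(k)$. Also, because of the loss $k^\varepsilon$, they do not decide whether a ratio such as $k/\log k$ is achievable in polynomial time.

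### 1.2 Related Work

k-anonymity is APX-hard [BDVD11], and its exact version is W[1]-hard [BDVDP13]. The single-point lower bound of [ALWZ25] is $k^{1-O(1/c)}$ for $n=k^c$. It builds on the hardness of Minimum k-Union under the average-case Dense versus Random conjecture [CDM17]. Under a strong planted clique hypothesis, the graph case of Minimum k-Union has no fixed-parameter $o(\sqrt k)$-approximation [MRS21]. Worst-case hardness for the related Densest k-Subgraph problem goes back to Khot [Kho06], who also used low-degree polynomials. See [MBD+26, Section 5] for a recent bound of Manurangsi that holds under SH. To our knowledge, no earlier result determines the exponent as a function of the ratio for k-anonymity or Minimum k-Union.

Our algorithm combines the conversion of covers into partitions [MW04, PS07], the analysis of greedy set cover [Chv79], and a choice of centers as in [EMMZ22, ALWZ25].

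The lower bound borrows several tools from probabilistically checkable proofs: routing [VB81, PS94], vanishing tests on a grid [BS08], zero-knowledge masking [BCGV16], and the consistency graph of Raz and Safra [RS97]. Lemma 4.5 adapts the argument by which Kalev and Ta-Shma [KT22], following [GUV09], show that multiplicity codes are lossless expanders.

## 2 Preliminaries

**Notation.** The *width* $w(G)$ of a set $G$ of records is the number of attributes that are not constant on $G$. Width is monotone, and $w(G\cup G')\le w(G)+w(G')$ whenever $G$ and $G'$ intersect. Put $\mathrm{dist}(r,r')=w(\{r,r'\})$. Let $\mathrm{NN}(r)$ be a set of $k$ records nearest to $r$, including $r$ itself, and let $\rho(r)$ be the largest distance from $r$ to one of them.

Operations on vectors of polynomials are componentwise. We write $\partial_u$ for the derivative in direction $u$, and $j^iF$ for the vector of all partial derivatives of $F$ of order at most $i$. Subspaces are taken over the algebraic closure $\overline{\mathbb F}_p$, so agreement on a subspace is a polynomial identity. Points of $\mathbb F_p^m$ are called *rational*.

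We use two standard facts.

- **(P1)** A nonzero polynomial of degree $e$ vanishes on at most $e$ distinct hyperplanes, and on at most an $e/p$ fraction of the rational points.
- **(P2)** Let $\Gamma=\prod_i\Gamma_i$ be a finite grid and $V_i=\prod_{c\in\Gamma_i}(x_i-c)$. Every function on $\Gamma$ is given by a polynomial of degree at most $\sum_i|\Gamma_i|$. Every polynomial $E$ that vanishes on $\Gamma$ equals $\sum_iV_iA_i$ with $\deg A_i\le\deg E-|\Gamma_i|$ [Alo99, Theorem 1.1].

### 2.1 k-Anonymity

**Definition 2.1** (k-anonymity by suppression). Given $n\ge k\ge2$ records, partition them into groups of size at least $k$ so as to minimize $\sum_G|G|\,w(G)$. We denote the minimum by $\mathrm{OPT}$.

**Definition 2.2** (single-point k-anonymity). Given a table and one of its records $r$, find a set of $k$ records that contains $r$ and has minimum width.

## 3 An Algorithm for Every Ratio

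We first reduce the problem to finding a cover of small total width. We then assemble such a cover from sets of at most $\tau$ records, which we can afford to enumerate. Fix an optimal partition, and let $Q(r)$ be the group containing $r$. Then $\rho(r)\le w(Q(r))$ and $\sum_rw(Q(r))=\mathrm{OPT}$.

### 3.1 Reduction to a Covering Problem

**Lemma 3.1.** *A cover of the table by sets with sizes in $[k,2k-1]$ and total width $W$ can be turned into a solution of cost at most $2kW$.*

*Proof.* Suppose two sets share a record. If one of them has more than $k$ records, delete the shared record from it. Otherwise replace the two sets by their union. Either step preserves the cover and the size bounds, does not increase the total width, and decreases the total size. We end with a partition into groups of fewer than $2k$ records. □

### 3.2 Solving the Covering Problem

**Lemma 3.2.** *Given $r$, in time $O(kd\cdot n^\tau)$ we can find a set $B_r\ni r$ of $k$ records such that $w(B_r)\le\lceil(k-1)/\tau\rceil\,w(Q)$ for every set $Q\ni r$ of at least $k$ records.*

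*Proof.* Start with $B=\{r\}$. While $|B|<k$, add the set $G$ of $\min(\tau,k-|B|)$ records outside $B$ that minimizes $w(G\cup\{r\})$. Some subset of $Q$ is always eligible, so each round adds at most $w(Q)$ to the width. □

Define $\mathrm{price}(G)=w(G)+\max_{r\in G}\rho(r)$.

**Lemma 3.3.** *In time $O(\tau d\cdot n^{\tau+1})$ we can partition the table into pieces of at most $\tau$ records whose total price is at most $2\big(\frac1\tau+\frac{1+\ln\tau}k\big)\mathrm{OPT}$.*

*Proof.* Repeatedly remove a nonempty set $G$ of at most $\tau$ remaining records that minimizes $\mathrm{price}(G)/|G|$, and charge this ratio to each of its records.

If $i$ records of an optimal group $Q$ remain, any $\min(i,\tau)$ of them have price at most $2w(Q)$. The next record of $Q$ to be removed is therefore charged at most $2w(Q)/\min(i,\tau)$. In total $Q$ is charged at most $2w(Q)(|Q|/\tau+1+\ln\tau)$. Sum over $Q$, using $\sum_Qw(Q)\le\mathrm{OPT}/k$. □

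**Algorithm 1** k-Anonymity via Small Pieces

1. Compute the sets $B_r$ of Lemma 3.2 and the pieces of Lemma 3.3.
2. Scan the records in order of increasing $\rho$. Make $r$ a *center* if $\mathrm{NN}(r)$ is disjoint from $\mathrm{NN}(c)$ for every earlier center $c$.
3. In each piece choose a record $r$. Assign the piece to a center $c$ such that $\rho(c)\le\rho(r)$ and $\mathrm{NN}(c)$ meets $\mathrm{NN}(r)$.
4. For each center $c$ that received a piece, pack its pieces into bundles, closing a bundle once it has at least $k$ records. Unite the last open bundle, which may be empty, with the narrowest set $B_r$ for $r\in\mathrm{NN}(c)$.
5. Apply Lemma 3.1 to the bundles.

*Proof of Theorem 1.1.* The bundles cover the table and have sizes in $[k,2k-1]$. If a piece $G$ is assigned to $c$ through $r$, then $\mathrm{dist}(r,c)\le2\rho(r)$. Hence $w(G\cup\{c\})\le2\,\mathrm{price}(G)$ and $\rho(c)\le\mathrm{price}(G)$.

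Adding $B_r$ to the last bundle of $c$ costs a further width of at most
$$\rho(c)+w(B_r)\le\rho(c)+\frac{2k}{\tau}\cdot\frac1k\sum_{r'\in\mathrm{NN}(c)}w(Q(r')).$$
The sets $\mathrm{NN}(c)$ are disjoint, so the total width is at most
$$3\sum_G\mathrm{price}(G)+\frac2\tau\mathrm{OPT}\le\Big(\frac8\tau+\frac{6(1+\ln\tau)}k\Big)\mathrm{OPT}.$$
Lemma 3.1 gives the ratio. Step 1 dominates the running time. □

## 4 A Matching Lower Bound

We encode a satisfying assignment by a vector $\Phi$ of polynomials on $\mathbb F_p^m$, and we fix $k$ hyperplanes. A record is a locally valid guess for $\Phi$ near one hyperplane. It holds roughly a $1/p$ fraction of the encoding, so the table has roughly $2^{N/p}$ records. Each record has one *feature* at each rational point of its hyperplane. The $k$ records that come from a correct $\Phi$ have at most $p^m$ features in total. If the formula is unsatisfiable, we show that any $k$ records have $\Omega(kp^{m-1})$ features. The gap is thus about $k/p$, and the exponent is about $p$.

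Two difficulties arise. First, k-anonymity must group *every* record. We therefore randomize $\Phi$ so that all locally valid guesses are equally likely to be correct. Second, a group may contain many conflicting guesses, even for a single hyperplane. We therefore put enough derivatives into the features that sharing one typical feature forces two records to agree wherever their hyperplanes meet.

### 4.1 Reduction to Equations on a Grid

Fix integers $\kappa\ge1$ and $L\ge16$, and put $\mu=\kappa+13$ and $m=\binom{\mu+3}3$. Hidden constants may depend on these numbers. Given a 3CNF formula with $N$ clauses, where $N$ is large, set
$$q=\lfloor N^{1/(3Lm)}\rfloor,\qquad k=q^\kappa,\qquad D=(m+1)q^L.$$
Choose a prime $p\in[q^{L+13},2q^{L+13}]$, let $\mathbb F=\mathbb F_{p^2}$, and set
$$s=\lceil\log_2(kp^m)\rceil,\qquad\sigma=ms,\qquad t=\mu(q-1)\sigma+\sigma.$$
Let $e_0,\dots,e_{m-1}$ be the standard basis. Fix $\theta\in\mathbb F\setminus\mathbb F_p$ and define
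$$\Gamma=\theta e_0+\{0,\dots,q^L-1\}^m,\qquad\Lambda=\{\pm q^i:0\le i<L\}.$$

**Lemma 4.1.** *In polynomial time we can construct a system of equations in an unknown function $g:\Gamma\to\mathbb F^h$, with $h=O(qN/|\Gamma|)$, that is solvable if and only if the formula is satisfiable. Each $\gamma\in\Gamma$ has $h$ equations. They have degree at most three and involve only $g(\gamma)$ and the vectors $g(\gamma+\lambda e_i)$ with $\lambda\in\Lambda$ and $\gamma+\lambda e_i\in\Gamma$.*

*Proof.* Spread the clauses evenly over $\Gamma$, and give each occurrence of a variable its own unknown. Write each clause as a vanishing product, with a factor $1-y$ for a literal $y$ and a factor $y$ for a literal $\neg y$. Join consecutive occurrences of each variable by a *wire* that forces them to be equal. This system is solvable exactly when the formula is satisfiable, since a vanishing factor identifies a true literal.

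It remains to route the wires. Identify a grid point with its $mL$ digits in base $q$. The *standard path* between two points corrects the digits in order, in steps of $\pm1$. Each point lies on at most $mLq|\Gamma|$ of the $|\Gamma|^2$ standard paths.

For each ordered pair of endpoints, spread its wires evenly over all intermediate points, and route each wire along two standard paths. A given standard path is used $O(N/|\Gamma|^2+|\Gamma|)$ times, which is $O(N/|\Gamma|^2)$ because $N\ge|\Gamma|^3$. Each point is therefore visited $O(qN/|\Gamma|)$ times. Add an unknown for each visit, equate consecutive unknowns along each wire, and pad to length $h$. □

Next we choose the hyperplanes. Index the $m$ coordinates by the monomials of degree at most three in $\mu$ variables. Coordinate $0$ is the constant monomial, and coordinates $1,\dots,\mu$ are the variables. For $v\in\{0,\dots,q-1\}^\mu$, let $\ell_v$ be the linear form whose coefficients are the values of these monomials at $v$, and let $H_v=\ker\ell_v$. In particular $\ell_v(e_0)=1$, and $\ell_v(e_i)=v_i$ for $1\le i\le\mu$.

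**Lemma 4.2.** *Any four of the forms $\ell_v$ are linearly independent. Moreover, there is a set $U\subseteq\mathbb F_p^m$ of size $O(q^{12})$ such that for all $v\ne v'$:*

1. *$H_v$ and $H_v\cap H_{v'}$ are spanned by vectors from $U$;*
2. *each $e_i$ equals $u+u'$ for some $u\in U\cap H_v$ and $u'\in U\cap H_{v'}$.*

*Proof.* Given four distinct points, a product of three affine functions vanishes at any chosen three and not at the fourth. This proves independence.

Let $\xi$ and $\xi'$ be the coefficient vectors of $\ell_v$ and $\ell_{v'}$. Choose $l$ with $\xi_l\ne\xi'_l$, and put
$$y=\frac{e_l-\xi_le_0}{\xi'_l-\xi_l},\qquad y'=\frac{e_l-\xi'_le_0}{\xi_l-\xi'_l}.$$
Then $\ell_v(y)=\ell_{v'}(y')=0$ and $\ell_{v'}(y)=\ell_v(y')=1$. The vectors $e_i-\xi_ie_0$ span $H_v$, and the vectors $e_i-\xi'_iy-\xi_iy'$ span $H_v\cap H_{v'}$. For the second claim, take $u=\xi'_iy$ and $u'=e_i-u$.

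Let $U$ contain all these vectors. Each of the four kinds is determined by $i$, $l$ and the four integers $\xi_i,\xi_l,\xi'_i,\xi'_l\in[0,q^3)$. □

Let
$$Z=\{0\}\cup\big\{\lambda u:\lambda\in\Lambda,\ u\in U\cup\{e_0,\dots,e_{m-1}\}\big\}.$$
Then $|Z|=O(q^{12})$, while $s=O(\log q)$ and $t=O(q\log q)$. For large $N$ we have
$$t|Z|\le q^L\qquad\text{and}\qquad4m|U|s^2D\le p/6.\tag{1}$$
There are $kq^{13}$ indices $v$, so some $k$ of them have the same value of $|\ell_v(Z)|$. From now on we use only these $k$ indices.

### 4.2 Constructing the Table

Interpolate the coefficients of the equations of Lemma 4.1 over $\Gamma$. This gives a vector $C(x,(Y_z)_{z\in Z})$ of $h$ polynomials, of degree at most $D$ in $x$ and at most three in the $Y_z$. At $x=\gamma$ it lists the equations of $\gamma$, with $Y_z$ in place of $g(\gamma+z)$. Only $Y_0$ and the $Y_{\lambda e_i}$ occur in it.

A *candidate* is a tuple
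$$\Phi=\big((G_z)_{z\in Z},\,A_0,\dots,A_{m-1}\big),\qquad G_z(x)=G(x+z),$$
where $G,A_i\in\mathbb F[x]^h$, $\deg G\le D$ and $\deg A_i\le4D-q^L$. With $V_i$ as in (P2), consider the identity
$$C\big(x,(G_z(x))_z\big)=\sum_iV_i(x)A_i(x).\tag{2}$$

**Records.** There is one record for each distinct pair $(v,\ \Phi\bmod\ell_v^{\,t})$ such that $\Phi$ is a candidate satisfying (2) modulo $\ell_v^{\,t}$. We call $v$ the *index* of the record. For a record $a$, we write $H_a$ for its hyperplane and fix a candidate $\Phi_a$ that represents it.

**Attributes.** For a rational point $x$, let $J_x$ be the linear span of the polynomial vectors of degree at most $4D$ that are divisible by $\ell_v^{\,t}$ for some index $v$ with $x\in H_v$. The *feature* of a record $a$ at a rational point $x\in H_a$ is
$$(x,\ \Phi_a+J_x).$$
It does not depend on the choice of $\Phi_a$. The table has one binary attribute for each feature that occurs, marking the records that have it. Every record has exactly $p^{m-1}$ ones.

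**Size.** The residues of the $G_z$ modulo $\ell_v^{\,t}$ carry the same information as the residue of $G$ modulo
$$M_v=\prod_{c\in\ell_v(Z)}(\ell_v-c)^t.$$
A record is therefore described by $O(h\,t|Z|\,D^{m-1})$ field elements. Since $d\le np^{m-1}$,
$$\log_2(nd)=O(Nq^{14-L}\log^2q)\le Nq^{15-L}.\tag{3}$$
We build the table by enumerating these descriptions and using linear algebra. This takes time $O(2^{N/q})$.

### 4.3 Satisfiable Formulas

**Lemma 4.3.** *All $k$ indices have the same positive number of records. If the formula is satisfiable, there is a random candidate $\Phi$ satisfying (2) such that, for every $v$, the record $(v,\Phi\bmod\ell_v^{\,t})$ is uniform among the records of index $v$.*

*Proof.* On $\Gamma$, the form $\ell_v$ takes values in $\theta+\mathbb F_p$. Hence neither $\ell_v$ nor $M_v$ has a zero on $\Gamma$. By (1) and (P2), a polynomial of degree at most $D$ can be given any prescribed values on $\Gamma$ by adding a multiple of $M_v$, without exceeding degree $D$. The same holds for degree $4D$ and multiples of $\ell_v^{\,t}$.

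Thus every residue modulo $\ell_v^{\,t}$ of degree at most $4D$ has a representative of degree at most $4D$ that vanishes on $\Gamma$. By (P2), the linear map $A\mapsto\sum_iV_iA_i$ is onto the space of these residues. So every residue of $G$ extends to the same number of records, and this number does not depend on $v$. The number of residues of $G$ depends only on $\deg M_v$, which is the same for all $v$. This proves the first claim.

Now let $g$ solve the system of Lemma 4.1. Choose $G$ uniformly among the vectors of degree at most $D$ that equal $g$ on $\Gamma$. By the first paragraph, $G\bmod M_v$ is uniform. The left side $E$ of (2) has degree at most $4D$ and vanishes on $\Gamma$. By (P2), we can choose $A$ uniformly among the solutions of (2).

It remains to show that $A\bmod\ell_v^{\,t}$ is uniform among the solutions modulo $\ell_v^{\,t}$. Reduction is an affine map, so it suffices to show that it is onto. Suppose $E-\sum_iV_iA'_i=\ell_v^{\,t}B$. Then $B$ vanishes on $\Gamma$, so $B=\sum_iV_iB_i$ with $\deg B_i\le4D-t-q^L$. Now $A_i=A'_i+\ell_v^{\,t}B_i$ is an exact solution with the same residue as $A'$. □

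**Lemma 4.4.** *If the formula is satisfiable, every record lies in a set of $k$ records of width at most $p^m$, and $\mathrm{OPT}\le2n(\ln k+2)p^m$.*

*Proof.* A candidate that satisfies (2) gives $k$ records with at most one feature per rational point. Their width is at most $p^m$. By Lemma 4.3, every record lies in such a set.

Draw $\lceil(n/k)\ln k\rceil$ independent candidates from Lemma 4.3. Each record is missed with probability at most $1/k$, so some outcome misses at most $n/k$ records. Cover each missed record by one more set. This uses at most $(n/k)(\ln k+2)$ sets, and Lemma 3.1 applies. □

### 4.4 From Agreement at a Point to Agreement on a Subspace

In the next two lemmas, $a$ and $b$ range over a fixed set of at most $k$ records. Each record $a$ comes with a vector $F_a$ of polynomials over $\mathbb F$ of degree at most $4D$. All these vectors have the same length.

**Lemma 4.5.** *Suppose that a rational vector $u$ lies in every $H_a$. There are polynomials $R_a$ over an extension field, of degree at most $4s^2D$ and not identically zero on $H_a$, with the following property. If $x\in H_a\cap H_b$, $R_a(x)R_b(x)\ne0$, and $\partial_u^iF_a(x)=\partial_u^iF_b(x)$ for $0\le i\le s$, then $F_a=F_b$ on the line through $x$ in direction $u$.*

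*Proof.* Combine the components of $F_a$ into one polynomial $f_a=\sum_i\zeta^iF_{a,i}$, where $\zeta$ is transcendental over $\mathbb F$. For a multilinear polynomial $Q(Y_0,\dots,Y_s)$ over $\mathbb F(\zeta)$, write
$$Q[a]=Q(f_a,\partial_uf_a,\dots,\partial_u^sf_a).$$
This has degree less than $p$. Its vanishing on $H_a$ therefore imposes at most $p^{m-1}$ linear conditions on the coefficients of $Q$. Since $2^{s+1}>kp^{m-1}$, there is a nonzero $Q_0$ such that $Q_0[a]$ vanishes on $H_a$ for every $a$.

As long as $Q_i$ is nonconstant, let $Y_l$ be its highest variable and write $Q_i=Y_lQ_{i+1}+Q_i'$, where $Q_{i+1}$ and $Q'_i$ involve only lower variables. The chain ends at a nonzero constant. Let $i(a)$ be the last $i$ for which $Q_i[a]$ vanishes on $H_a$, and put
$$R_a=\prod_{i>i(a)}Q_i[a].$$
Since $\deg Q_i\le s+1-i$, this has the stated degree.

Let $x$ be as in the statement. Then $Q_i[a](x)=Q_i[b](x)$ for all $i$. Both $i(a)$ and $i(b)$ equal the last $i$ for which this value is zero. Fix that $i$, and let $Y_l$ be the highest variable of $Q_i$. The restrictions of $f_a$ and $f_b$ to the line both satisfy
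$$f^{(l)}=-\frac{Q'_i(f,\dots,f^{(l-1)})}{Q_{i+1}(f,\dots,f^{(l-1)})},$$
and the denominator is nonzero at $x$. Repeated differentiation shows that all derivatives of the two restrictions agree at $x$. Their degrees are less than $p$, so they are equal. Comparing powers of $\zeta$ finishes the proof. □

**Lemma 4.6.** *There are polynomials $R_a$ of degree at most $p/6$, not identically zero on $H_a$, with the following property. If $x\in H_a\cap H_b$, $R_a(x)R_b(x)\ne0$, and $j^\sigma F_a(x)=j^\sigma F_b(x)$, then $F_a=F_b$ on $H_a\cap H_b$.*

*Proof.* For each nonzero $u\in U$ and each $0\le i<m$, apply Lemma 4.5 to the vectors $j^{is}F_a$ of the records with $u\in H_a$. Let $R_a$ be the product of all the polynomials obtained for $a$. By (1), its degree is at most $p/6$.

By Lemma 4.2, $H_a\cap H_b$ has a basis $u_1,u_2,\ldots$ from $U$. Let $X_i=x+\mathrm{span}(u_1,\dots,u_i)$. We show by induction that $j^{(m-i)s}F_a=j^{(m-i)s}F_b$ on $X_i$. The case $i=0$ is the hypothesis.

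For the inductive step, consider the points of $X_i$ where $R_aR_b\ne0$. They include $x$, so they are Zariski dense in $X_i$. By Lemma 4.5, $j^{(m-i-1)s}F_a$ and $j^{(m-i-1)s}F_b$ agree on the line in direction $u_{i+1}$ through each such point. These lines are dense in $X_{i+1}$. □

For records with the same index, agreement on the hyperplane is not enough. Two such records may differ only by a multiple of $\ell_v^{\,t-1}$. The next lemma shows that features retain $\sigma$ derivatives even of this last layer. This is the reason for our choice of $t$.

**Lemma 4.7.** *Each record $a$ can be assigned a vector $\widehat\Phi_a$ of polynomials of degree at most $4D$, all of the same length, such that for records $a,b$ with the same index $v$:*

1. *if $\widehat\Phi_a=\widehat\Phi_b$ on $H_v$, then $a=b$;*
2. *if $a$ and $b$ have the same feature at $x$, then $j^\sigma\widehat\Phi_a(x)=j^\sigma\widehat\Phi_b(x)$.*

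*Proof.* Form a list of $t-1$ directions. It starts with $\sigma$ copies of $e_i-ce_0$ for each $1\le i\le\mu$ and each $c\in\{0,\dots,q-1\}\setminus\{v_i\}$. It ends with $\sigma-1$ copies of $e_0$. None of these directions lies in $H_v$.

Let $\Delta_l$ be differentiation along the first $l$ directions, and let $\pi(x)=x-\ell_v(x)e_0$ be the projection onto $H_v$. Define
$$\widehat\Phi_a=\big((\Delta_l\Phi_a)\circ\pi\big)_{0\le l<t}.$$

Suppose $a\ne b$. Then $\Phi_a-\Phi_b=\ell_v^{\,l}\Psi$ for some $l<t$ and some $\Psi$ that is not identically zero on $H_v$. On $H_v$, the vector $\Delta_l(\Phi_a-\Phi_b)$ is a nonzero constant times $l!\,\Psi$. Since $l<p$, this proves the first claim.

For the second claim, note that each derivative in question is obtained by applying an operator to $\Phi_a-\Phi_b\in J_x$ and evaluating at $x$. The operator is some $\Delta_l$ followed by at most $\sigma$ derivatives along $H_v$. It suffices to show that, for every index $v'$, fewer than $t$ of its directions lie outside $H_{v'}$. In that case it maps multiples of $\ell_{v'}^{\,t}$ to multiples of $\ell_{v'}$, which vanish at $x$ when $x\in H_{v'}$.

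This is clear if $v'=v$ or if $l<t-\sigma$. Otherwise choose $i$ with $v'_i\ne v_i$. Since $l\ge t-\sigma$, the operator $\Delta_l$ contains $\sigma$ copies of the direction $e_i-v'_ie_0\in H_{v'}$. At most $l<t$ directions remain. □

### 4.5 Unsatisfiable Formulas

Fix any set of $k$ records. Apply Lemma 4.6 to it three times, with $F_a=j^\sigma\Phi_a$, with $F_a=\Phi_a$, and with $F_a=\widehat\Phi_a$. Call the resulting polynomials $R_a$, $R'_a$ and $R''_a$. A rational point of $H_a$ is *regular* for $a$ if none of the three vanishes there. By (P1), at least half of the rational points of $H_a$ are regular.

Two distinct records of the set *collide at $x$* if $x$ is regular for both and they have the same feature there. By Lemmas 4.6 and 4.7, colliding records have different indices. Also, every element of $J_x$ vanishes to order $t>2\sigma$ at $x$. So Lemma 4.6 shows that colliding records satisfy
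$$j^\sigma\Phi_a=j^\sigma\Phi_b\quad\text{on }H_a\cap H_b.\tag{4}$$

**Lemma 4.8.** *If a record $a$ collides with records of at least $8p$ different indices, then the formula is satisfiable.*

*Proof.* Let $\mathcal N$ be a set of $8p$ records with distinct indices that collide with $a$.

*Step 1: many of these records are pairwise consistent.* For distinct $b,c\in\mathcal N$, draw an arc from $b$ to $c$ if $R'_b$ vanishes on $H_a\cap H_b\cap H_c$. The polynomial $R'_b$ is not identically zero on $H_a\cap H_b$, because $a$ and $b$ collide. By Lemma 4.2, different records $c$ cut out different hyperplanes of $H_a\cap H_b$. By (P1), every out-degree is at most $p$.

Suppose there is no arc between $b$ and $c$ in either direction. Then $R'_bR'_c\ne0$ at some point of $H_a\cap H_b\cap H_c$. By (4), $j^\sigma\Phi_b=j^\sigma\Phi_c$ at that point. Lemma 4.6 now gives $\Phi_b=\Phi_c$ on $H_b\cap H_c$.

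Let $\mathcal N'$ consist of the records of in-degree at most $2p$, so that $|\mathcal N'|\ge4p$. Take distinct $b,c\in\mathcal N'$. At least $2p-2>4D$ other records $f\in\mathcal N$ have no arc to or from either of them. For each such $f$, we have $\Phi_b=\Phi_f=\Phi_c$ on $H_b\cap H_c\cap H_f$. These are distinct hyperplanes of $H_b\cap H_c$. By (P1), $\Phi_b=\Phi_c$ on $H_b\cap H_c$.

*Step 2: they come from one polynomial vector.* Suppose that $\Phi$ has degree at most $4D$ and agrees with $\Phi_b$ on $H_b$ for $r$ records $b\in\mathcal N'$. Let $\Pi$ be the product of their linear forms, and let $c$ be another record of $\mathcal N'$. On $H_c$, the difference $\Phi_c-\Phi$ vanishes on $r$ distinct hyperplanes. It therefore equals $\Pi\Psi$ on $H_c$, where $\Psi=0$ or $\deg\Psi\le4D-r$. Replace $\Phi$ by $\Phi+\Pi\Psi$.

By induction we obtain a vector $\Phi=((G_z)_z,(A_i)_i)$ of degree at most $4D$ that agrees with $\Phi_b$ on $H_b$ for all $b\in\mathcal N'$. For this vector, both sides of (2) have degree at most $13D<p$, and they agree on $4p$ hyperplanes. So (2) holds identically.

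*Step 3: the shifts are correct.* We do not yet know that the $G_z$ are shifts of one polynomial vector. Call $u\in U$ *heavy* if it lies in more than $4D$ of the hyperplanes $H_b$ with $b\in\mathcal N'$.

Let $z,z'\in Z$. If $z-z'\in H_b$, then
$$G_z(x)=G_{z'}(x+z-z')\tag{5}$$
holds for $x\in H_b$, because both arguments lie in $H_b$ and $\Phi_b$ is a candidate. By (P1), equation (5) holds identically whenever $z-z'$ is a multiple of a heavy vector.

At most $4D|U|<p$ of the hyperplanes contain a vector of $U$ that is not heavy. Choose two that do not. By Lemma 4.2, each $e_i$ is then a sum $u+u'$ of two heavy vectors. For $\lambda\in\Lambda$, two uses of (5) give
$$G_{\lambda e_i}(x)=G_{\lambda u}(x+\lambda u')=G_0(x+\lambda e_i).$$
The right side of (2) vanishes on $\Gamma$. Hence the restriction of $G_0$ to $\Gamma$ solves the system of Lemma 4.1. □

**Lemma 4.9.** *If the formula is unsatisfiable, any $k$ records have at least $kp^{m-1}/34$ distinct features and width at least $kp^{m-1}/40$.*

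*Proof.* For a feature $\varphi$ at a point $x$, let $n_\varphi$ be the number of records in the set that have $\varphi$ and for which $x$ is regular. Then
$$S=\sum_\varphi n_\varphi\ge kp^{m-1}/2.$$

Fix a record $a$. By Lemma 4.8, it collides with records of fewer than $8p$ indices. For each such index $v$, there are $p^{m-2}$ rational points in $H_a\cap H_v$. At each of these points, $a$ collides with at most one record of index $v$, since two such records would collide with each other. Therefore
$$\sum_\varphi n_\varphi^2\le S+8kp^{m-1}\le17S.$$
By Cauchy–Schwarz, there are at least $S/17$ features. At most $p^{m-1}$ of them belong to all $k$ records, and each of the others contributes one to the width. Finally, $k/34-1\ge k/40$ for large $k$. □

*Proof of Theorem 1.2.* Let $\kappa=\lceil31/\varepsilon\rceil$ and $L=\lfloor\beta\kappa\rfloor-14$. Then
$$L\ge16,\qquad q^{L+14}\le k^\beta,\qquad k^{\beta-\varepsilon}\le q^{L-16}.$$
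If the formula is satisfiable, Lemma 4.4 gives $\mathrm{OPT}\le2n(\ln k+2)p^m$. If it is not, Lemma 4.9 gives $\mathrm{OPT}\ge nkp^{m-1}/40$. For large $N$, the ratio of these bounds is
$$\frac{k}{80p(\ln k+2)}>\frac k{q^{L+14}}\ge k^{1-\beta}.$$
A $k^{1-\beta}$-approximation therefore decides satisfiability. By (3), an algorithm with the stated running time takes $O(2^{N/q})$ steps, as does the construction of the table. Since $q=\lfloor N^{1/(3Lm)}\rfloor$ and $L,m$ are constants, this contradicts SH. □

## 5 Single-Point k-Anonymity

Both parts of Theorem 1.3 follow from lemmas already proved.

**Upper Bound.** Apply Lemma 3.2 to the given record, with $Q$ an optimal solution.

**Lower Bound.** Use the table of Section 4, with any record as the target. If the formula is satisfiable, the optimum is at most $p^m$ by Lemma 4.4. Otherwise it is at least $kp^{m-1}/40$ by Lemma 4.9. The calculation in the proof of Theorem 1.2 then applies unchanged. This proves Theorem 1.3. □

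These two lemmas also bound the number of distinct features of $k$ records. Viewing each record as its set of features therefore gives the same lower bound for Minimum k-Union with $n$ sets over $d$ elements.
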